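# Covariate-assisted spectral clustering is within a sharp factor 5/4 of the Kesten–Stigum threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the nodes of a network carry covariates, communities are often sought in the leading eigenvectors of the squared graph Laplacian plus a multiple of the covariate Gram matrix. We determine how far this method can be improved under the node-contextualized stochastic blockmodel, with many weak covariates and any fixed number of blocks. Its eigenvectors correlate with the blocks for some value of the tuning parameter if and only if an explicit numerical radius exceeds one. We deduce that it needs at most 5/4 times as many nodes as the best spectral method based on any polynomial in the two matrices, a benchmark that low-degree tests cannot pass either. The factor 5/4 is attained. If the Laplacian is left unsquared and both of its signs are tried, the exact worst-case factor is larger. It is the root $1.261\ldots$ of $\mathrm{AGM}(c+1,c-1)=1$, where AGM is the arithmetic–geometric mean. For assortative graphs, the factor for the unsquared method lies between 9/8 and 8/7.

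*Keywords:* Kesten–Stigum threshold; Laplacian; Node attribute; Numerical radius; Stochastic blockmodel.

## 1. INTRODUCTION

Many network data sets record measurements on the units as well as the links between them. Each source may be too weak to reveal the communities even though the two together are sufficient. Whether anything is found then depends on how they are combined.

Binkiewicz, Vogelstein & Rohe (2017) combine the regularized Laplacian $L$ and the covariate matrix $X$ through one tuning parameter $\alpha$. Their covariate-assisted spectral clustering uses the leading eigenvectors of $L^2+\alpha XX^T$, and its assortative variant uses $L+\alpha XX^T$. They bound the mis-clustering rate and give a lower bound for perfect clustering with two blocks. These bounds do not say how much is lost by squaring $L$, or by using one weight for all contrasts between blocks.

Later work has found sharp thresholds. For two symmetric blocks, Deshpande et al. (2018) and Lu & Sen (2023) located the weak recovery threshold, and the former showed that an unsquared additive method attains it in a Gaussian model. Other symmetric or multi-view models are treated by Bandeira et al. (2024), Du et al. (2026), Gong et al. (2026) and Yang et al. (2026). Rossetti & Reeves (2023) allow general signal matrices and obtain a condition of Kesten–Stigum type for approximate message passing. Abbe et al. (2022) and Hu & Wang (2024) study exact recovery by other spectral methods. To our knowledge, neither the threshold of $L^2+\alpha XX^T$ nor the worst-case cost of a single tuning parameter has been determined.

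We answer both questions. The cost of a method is the number of nodes it needs before its eigenvectors correlate with the blocks, divided by the number needed by the best polynomial spectral method. Its supremum over all numbers of blocks and all signal matrices is as follows.

| Input matrix | Graphs | Worst-case cost |
|---|---|---|
| $L^2+\alpha XX^T$ | all | exactly $5/4$ |
| better of $\pm L+\alpha XX^T$ | all | exactly $c_*=1.261\ldots$ |
| $L+\alpha XX^T$ | assortative | between $9/8$ and $8/7$ |

Thus covariate-assisted spectral clustering can be improved, but no polynomial spectral method saves more than one fifth of the nodes, however many blocks there are. With two blocks, squaring is never better than trying both signs. In the worst case over all models it is strictly better.

The main results are Theorems 1 and 4. Theorems 2 and 3 establish the benchmark, whose form is expected from the work above. The constants come from inequalities between a sum of Kronecker squares and a numerical radius. The closest inequality we know is that of Li & Wang (2024), which together with Holbrook (1969) would give upper bounds $2^{1/2}$ and $(3/2)^{1/2}$ in the last two rows. Our moment calculation is an instance of conditional freeness (Bożejko et al., 1996; Cébron et al., 2024), and our outlier equation is of the subordination type studied by Belinschi et al. (2017).

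## 2. METHODOLOGY

### 2.1. Notation

Let $A$ be the adjacency matrix of a simple graph on $N$ nodes, with degree matrix $D$ and average degree $\tau$. Put $L=(D+\tau I)^{-1/2}A(D+\tau I)^{-1/2}$, and let $X$ be the $N\times R$ covariate matrix. Eigenvalues are ordered $\lambda_1\ge\lambda_2\ge\cdots$. We write $\|\cdot\|$ for the spectral norm, $\preceq$ for the positive semidefinite order and $1(\cdot)$ for an indicator. Vector and matrix error terms are measured in $\|\cdot\|$.

### 2.2. Additive and polynomial spectral methods

An *additive method* uses the leading eigenvectors of
$$H_f(\alpha)=f(L)+\alpha XX^T,\qquad \alpha\ge0,$$
where $f(x)$ is $x^2$, $x$ or $-x$. The first choice is covariate-assisted spectral clustering and the second is its assortative variant.

To define a larger class, let $u_1$ be the leading unit eigenvector of $L$, let $h=2\{\tau/(1-\tau/N)\}^{1/2}$, and standardize the two inputs:
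$$\hat W=h\{L-\lambda_1(L)u_1u_1^T\},\qquad S=(NR)^{-1/2}(XX^T-RI).$$
A *polynomial spectral method* uses the leading eigenvectors of $q(\hat W,S)$, where $q$ is a fixed real polynomial in two noncommuting variables that equals its own transpose. Its degree is arbitrary, and its coefficients may depend on the model parameters.

### 2.3. Setting the tuning parameter

Our negative results hold for all $\alpha$ simultaneously, so they cover every tuning rule. The positive results for $f(x)=x^2$ hold with the following rule. Compute
$$\Psi(\alpha)=\frac{\lambda_2-\lambda_{K+1}}{\lambda_{K+1}-\lambda_N}$$
from the eigenvalues of $H_f(\alpha)$, where $K$ is the number of blocks. Take any $\hat\alpha$ with $\Psi(\hat\alpha)\ge\sup_\alpha\Psi(\alpha)/2$.

## 3. THEORY

### 3.1. Node-contextualized stochastic blockmodel with weak signals

We use the model of Binkiewicz et al. (2017) at the scale where the blocks first become visible.

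**Definition 1.** (Weak-signal model) Fix $K\ge2$, positive proportions $\pi_1,\dots,\pi_K$, and vectors $y_k\in\mathbb R^{K-1}$ with $\sum_k\pi_ky_k=0$ and $\sum_k\pi_ky_ky_k^T=I$. The fraction of nodes in block $k$ tends to $\pi_k$. All edges and covariate entries are independent. The edge probability between blocks $k$ and $l$, and the mean of covariate $r$ in block $k$, are
$$B_{kl}=p+\{p(1-p)/N\}^{1/2}\,y_k^T\Lambda y_l,\qquad M_{kr}=(NR)^{-1/4}\,y_k^Tm_r,$$
where $\Lambda$ is a fixed symmetric matrix. As $N\to\infty$, assume that

(i) $p\le1/2$ and $Np/(\log N)^4\to\infty$;

(ii) $(N/R)^{1/2}\to\beta\in(0,\infty)$;

(iii) the $m_r$ are uniformly bounded and $R^{-1}\sum_rm_rm_r^T\to\Gamma$;

(iv) the $X_{ir}$ are uniformly bounded and their variances tend to one uniformly.

In this model the blocks have asymptotically equal expected degrees, and the covariates are centred and scaled. The matrix $B$ has full rank exactly when $\Lambda$ does. The graph is assortative, meaning that $B$ is positive definite, exactly when $\Lambda$ is positive definite. Every symmetric $\Lambda$ and every $\Gamma\succeq0$ can occur with covariates taking the values $\pm1$.

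Let $y_{(i)}$ be the vector for the block of node $i$, and let $V$ have rows $N^{-1/2}y_{(i)}^T$. Its columns are asymptotically orthonormal contrasts between the blocks.

**Definition 2.** (Success and failure) If $x_1,\dots,x_k$ are orthonormal leading eigenvectors of $H$, put $\mathrm{ov}_k(H)=\sum_{i\le k}\|V^Tx_i\|^2$. An additive method *succeeds* if, for some $\delta>0$ and some sequence of tuning parameters, $\mathrm{ov}_K\{H_f(\alpha)\}\ge\delta$ with probability tending to one. It *fails* if $\sup_{\alpha\ge0}\mathrm{ov}_k\{H_f(\alpha)\}\to0$ in probability for every fixed $k$.

All proofs are in the Supplementary Material.

### 3.2. The threshold of covariate-assisted spectral clustering is a numerical radius

Define
$$r_f=\max_{0\le\theta\le\pi/2}\lambda_1\{f(\Lambda)\cos\theta+\Gamma\sin\theta\}.$$
For $f(x)=x^2$, this is the numerical radius of $\Lambda^2+\mathrm i\Gamma$.

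**Theorem 1.** (Threshold of the additive methods) *Under Definition 1, the additive method with function $f$ succeeds if $r_f>1$ and fails if $r_f\le1$. If $f(x)=x^2$ and $r_f>1$, it succeeds with the value $\hat\alpha$ of §2.3.*

**Remark 1.** (Two blocks) When $K=2$, both $\Lambda$ and $\Gamma$ are scalars. The unsquared method with the correct sign succeeds when $\Lambda^2+\Gamma^2>1$, which is the threshold of Deshpande et al. (2018). Covariate-assisted spectral clustering succeeds exactly when $\Lambda^4+\Gamma^2>1$. This ordering agrees with the simulations of Binkiewicz et al. (2017), although those use few covariates.

### 3.3. General lower bound

The benchmark is
$$\kappa=\lambda_1(\mathcal F),\qquad \mathcal F=\Lambda\otimes\Lambda+\Gamma\otimes\Gamma,$$
and we call $\kappa=1$ the Kesten–Stigum threshold. The eigenvalue distribution of $q(\hat W,S)$ converges to a compactly supported law $\rho_q$, as shown in §S1. Let $e_q$ be the right endpoint of its support.

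**Theorem 2.** (Threshold of the polynomial spectral methods) *Assume Definition 1.*

*(a) If $\kappa>1$, there are $q$, $k$ and $\delta>0$ with the following property. With probability tending to one, at most $k$ eigenvalues of $q(\hat W,S)$ exceed $e_q+\delta$, and their eigenvectors have total overlap at least $\delta$.*

*(b) If $\kappa<1$, then for every $q$ and $\delta>0$ the total overlap of the eigenvectors with eigenvalues above $e_q+\delta$ tends to zero in probability. If $\rho_q$ has no atom at $e_q$, then also $\mathrm{ov}_k\{q(\hat W,S)\}\to0$ in probability for every $k$.*

An atom at $e_q$ means that a positive fraction of the eigenvalues are asymptotically tied there, as happens for $q=0$.

The same threshold constrains statistics that are not spectral. Let $E_1$ denote expectation when the blocks are drawn independently from $\pi$, the covariates take the values $\pm1$, and $m_r=\Gamma^{1/2}\xi_r$ with the $\xi_r$ independent and uniform on $\{\pm1\}^{K-1}$. Let $E_0$ denote expectation when $\Lambda=\Gamma=0$.

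**Theorem 3.** (Low-degree lower bound) *Assume (i) and (ii). If $\kappa<1$ and $d=o(N/\log N)$, there is a constant $C$ such that $|E_1(\phi)|\le C\{E_0(\phi^2)\}^{1/2}$ for every polynomial $\phi$ of degree at most $d$ in the entries of $A$ and $X$.*

### 3.4. Covariate-assisted spectral clustering loses at most a factor 5/4

Multiplying the number of nodes by $c$, with $B$, $M$, $\pi$ and $R$ unchanged, multiplies $\Lambda$ and $\Gamma$ by $c^{1/2}$ and multiplies $\kappa$ by $c$. Hence $\kappa$ is the number of nodes divided by the critical number for the best polynomial spectral method. The worst-case cost of an additive method is the supremum of $\kappa$ over the models in which it fails.

Let $c_*$ be the unique root in $(1,\infty)$ of
$$\frac1\pi\int_0^\pi\frac{d\varphi}{(c^2-\cos^2\varphi)^{1/2}}=1. \tag{1}$$
By Gauss's formula, the left side is $1/\mathrm{AGM}(c+1,c-1)$. Numerically $c_*=1.261\ldots$. The inequality $c_*>5/4$ follows from $\mathrm{AGM}(9/4,1/4)=\mathrm{AGM}(5/4,3/4)<1$.

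**Theorem 4.** (Worst-case cost) *Assume Definition 1, with any number of blocks.*

*(a) Covariate-assisted spectral clustering succeeds whenever $\kappa>5/4$. It fails in a two-block model with $\kappa=5/4$.*

*(b) At least one of the two unsquared methods succeeds whenever $\kappa>c_*$. For every $c<c_*$, both fail in some model with $\kappa>c$.*

*(c) The assortative variant succeeds whenever $\Lambda\succeq0$ and $\kappa>8/7$. For every $c<9/8$, it fails in some assortative three-block model with $\kappa>c$.*

*All the examples can be taken to have binary covariates and $B$ of full rank.*

**Remark 2.** (Two sources of loss) The loss in the example for (a) is due entirely to squaring. The loss in (b) and (c) is due to the single weight. If $\Lambda$ and $\Gamma$ commute, then $\kappa=\max(r_x,r_{-x})^2$ and the unsquared methods lose nothing, so models with exchangeable blocks cannot reveal this second loss. Parts (a) and (b) together give models in which the squared method succeeds and both unsquared methods fail.

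## 4. DISCUSSION

In the regime studied here, one tuning parameter and a squared Laplacian come within 25% of the Kesten–Stigum threshold, uniformly over the block structure. Theorem 4(a) shows that this figure cannot be reduced.

We have not determined the exact constant for assortative graphs. The results concern the correlation of eigenvectors with the blocks, and we have not analysed the subsequent $k$-means step. The benchmark is computational, and with many blocks exhaustive search may succeed below it. Bounded degrees, unequal expected degrees and a fixed number of covariates lie outside Definition 1.

## SUPPLEMENTARY MATERIAL

### S1. Limits of polynomials in the graph and covariate matrices

Put $\sigma=\{Np(1-p)\}^{1/2}$, let $u_0=N^{-1/2}(1,\dots,1)^T$, and let $U$ have rows $R^{-1/2}m_r^T$. Then $V^TV\to I$, $V^Tu_0\to0$ and $U^TU\to\Gamma$. Define
$$W_0=\frac{A-EA}{\sigma},\qquad Y_0=\frac{X-EX}{(NR)^{1/4}},\qquad W=W_0+V\Lambda V^T,\qquad Y=Y_0+VU^T.$$
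Thus $A/\sigma=(Np/\sigma)u_0u_0^T+W+o(1)$ and $S=YY^T-(R/N)^{1/2}I$. Define $S_0$ in the same way from $Y_0$.

A *string* is a product of the letters $W$, $Y$ and $Y^T$ that is conformable when nodes and covariates are treated as distinct index sets. Give the letters weights $s_W=1$, $s_Y=\beta^{-1}$ and $s_{Y^T}=\beta$. Define polynomials $n_\omega$, indexed by strings, by $n_\emptyset=I$ and
$$a\,n_\omega=n_{a\omega}+1(\omega=a^T\omega')\,s_a\,n_{\omega'} \tag{2}$$
for each letter $a$. A superscript $0$ denotes evaluation at $(W_0,Y_0)$. Call a deterministic vector *flat* if its entries are $O(N^{-1/2})$.

**Lemma 1.** (Noise moments) *For a nonempty string $\omega$ and flat $x,y$, we have $x^Tn^0_\omega y\to0$ in probability. If $\omega$ maps nodes to nodes, then also $N^{-1}\mathrm{tr}\,n^0_\omega\to0$ in probability.*

*Proof.* Let $\epsilon=(Np)^{-1/2}$. For $j\ge2$, the $j$th absolute moment of a noise entry is $O(N^{-1}\epsilon^{j-2})$. If $\omega$ has $k$ letters, expand $x^T\omega^0y$ as a sum over walks and group the walks by shape.

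A shape has nonzero mean only if every edge is used at least twice. If it has $e$ edges and $v\le e+1$ vertices, it contributes $O(N^{v-1-e}\epsilon^{k-2e})$. Only trees with every edge used exactly twice survive, and such walks are closed. Their shapes correspond to the noncrossing pairings of the letters in which each pair consists of some $a$ and a later $a^T$. Let $c(\omega)$ be the sum over these pairings of the product of the weights $s_a$. Then $E(x^T\omega^0y)=c(\omega)x^Ty+o(1)$.

Only pairs of walks that share an edge contribute to the variance. Their union is connected, so the variance is $O(N^{-2}N^{v-e})=O(N^{-1})$. The same argument gives $N^{-1}\mathrm{tr}\,\omega^0\to c(\omega)$.

Repeated use of (2) shows that $c(\omega)$ is the coefficient of $n_\emptyset$ when the monomial $\omega$ is expanded in the basis $(n_{\omega'})$. The linear extension of $c$ therefore vanishes on $n_\omega$ for every nonempty $\omega$. ∎

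**Lemma 2.** (No outliers in the noise) *The norms $\|W_0\|$ and $\|Y_0\|$ are bounded by a constant with probability tending to one. For every symmetric polynomial $q$, the eigenvalue distribution of $q(W_0,S_0)$ converges in probability to a law $\rho_q$, and $\lambda_1\{q(W_0,S_0)\}\to e_q$ in probability.*

*Proof.* We use three published results.

1. Let $\Xi'$ be an $n\times n$ Gaussian orthogonal matrix ensemble with off-diagonal variance $1/n$, and let $Q$ be a deterministic projection with $n^{-1}\mathrm{tr}\,Q$ converging to a limit in $(0,1)$. Then $(\Xi',Q)$ converges strongly to a semicircular element and a free projection. That is, the normalized traces and the norms of all polynomials converge (Fan et al., 2021, §4.2).

2. Strong convergence implies that the spectrum of every Hermitian linear pencil with fixed matrix coefficients is eventually in any neighbourhood of the spectrum of its limit. Conversely, these inclusions imply that the norm of every polynomial is asymptotically at most the norm of its limit (Haagerup & Thorbjørnsen, 2005; Male, 2012).

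3. Let $\mathcal X$ be a Hermitian matrix of order $n'$ such that $\mathcal X-E\mathcal X$ is a sum of independent centred matrices of norm at most $b$. Put $s^2=\|E(\mathcal X-E\mathcal X)^2\|$ and $s_*^2=\sup_{\|x\|=\|y\|=1}E|x^*(\mathcal X-E\mathcal X)y|^2$. With probability at least $1-n'e^{-t}$, the spectrum of $\mathcal X$ is within Hausdorff distance $C(s_*t^{1/2}+b^{1/3}s^{2/3}t^{2/3}+bt)$ of that of the Gaussian matrix with the same mean and covariance (Brailovskaya & van Handel, 2024, §2.2.1).

Let $n=N+R$ and let $Q$ project onto the first $N$ coordinates. Form a symmetric matrix $\Xi$ with upper blocks $(N/n)^{1/2}W_0$ and $(NR)^{1/4}n^{-1/2}Y_0$, and with independent entries $\pm n^{-1/2}$ in the lower right block. Its off-diagonal variances are $\{1+o(1)\}/n$, uniformly.

A fixed pencil in $(\Xi,Q)$ has $s=O(1)$, $s_*=O(n^{-1/2})$ and, by (i), $b=o\{(\log n)^{-2}\}$. The third result with $t=2\log n$ lets us replace $\Xi$ by its Gaussian counterpart. That matrix can be coupled to $\Xi'$ with error $o_p(1)$, because the difference has independent Gaussian entries with variances $o(1/n)$ off the diagonal and $O(1/n)$ on it. The first two results then bound the norm of each polynomial in $(\Xi,Q)$ by the norm of its free limit plus $o_p(1)$.

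Apply this to $\{q(W_0,S_0)+CI\}\oplus0$ with $C$ large. The moments in Lemma 1 are the same for Gaussian entries, so $\rho_q$ is the law of the free limit of $q(W_0,S_0)$. Since the limiting trace is faithful, $\lambda_1\le e_q+o_p(1)$. The reverse inequality follows from convergence of the eigenvalue distribution. ∎

For each $f$, put $T_2=S$, $\beta_2=\beta$, $G_2=\Gamma$ and $G_1=f(\Lambda)$. Put $(T_1,\beta_1)=(\hat W^2-I,1)$ if $f(x)=x^2$, and $(T_1,\beta_1)=(\pm\hat W,0)$ if $f(x)=\pm x$. For a word $w=w_1\cdots w_m$ in the symbols $1,2$, let $G_w=G_{w_1}\cdots G_{w_m}$. Define polynomials in $(T_1,T_2)$ by $P_\emptyset=I$ and
$$T_jP_w=P_{jw}+1(w=jw')(\beta_jP_w+P_{w'}). \tag{3}$$
They form a basis of the noncommutative polynomials.

**Lemma 3.** (Signal moments) *Let $\Pi=I-u_0u_0^T$. For a suitable sign, $u_1=u_0+o_p(1)$, and $\hat W=\Pi W\Pi+o_p(1)$. For every word $w$, in probability,*
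$$N^{-1}\mathrm{tr}\,P_w\to1(w=\emptyset),\qquad V^TP_wV\to G_w,\qquad u_1^TP_wV\to0.$$

*Proof.* Chernoff's inequality gives $(2Np)^{1/2}(D+\tau I)^{-1/2}=I+o_p(1)$. Hence $hL=\eta uu^T+W+o_p(1)$, where $\eta\to\infty$ and $u=u_0+o_p(1)$ is a unit vector. The Davis–Kahan theorem gives $\|u_1-u\|=O_p(\eta^{-1})$. Compressing to the orthogonal complement of $u_1$ reduces the first term to $O_p(\eta^{-1})$, which proves the first two assertions.

Write each letter as $a=a^0+\bar a$, where $\bar W=V\Lambda V^T$ and $\bar Y=VU^T$. Let $\bar\omega$ be the product of the barred letters of $\omega$. We claim that, for flat $y$,
$$n_\omega y=\sum_{\omega=\omega'\omega''}n^0_{\omega'}\bar\omega''y+o_p(1). \tag{4}$$
Suppose that this holds for $\omega$ and all shorter strings, and multiply by $a^0+\bar a$. The vectors $\bar\omega''y$ are flat, and $\bar a$ is a finite sum of outer products of flat vectors. By Lemma 1, multiplication by $\bar a$ leaves only $\bar a\bar\omega y+o_p(1)$. Multiplication by $a^0$ is given by (2). If $\omega=a^T\tilde\omega$, its correction terms sum to $s_an_{\tilde\omega}y+o_p(1)$, which is the term subtracted in forming $n_{a\omega}y$. This proves (4) by induction.

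Lemma 1 now gives $x^Tn_\omega y=x^T\bar\omega y+o_p(1)$ for flat $x,y$. Normalized traces are unaffected by the bounded-rank terms $\bar a$.

Let $a$ be $Y$ or $W$, and suppose that $\omega$ begins with $aa^T$ whenever it begins with $a$. Two applications of (2) give
$$(aa^T-s_aI)n_\omega=n_{aa^T\omega}+1(\omega=aa^T\omega')(s_{a^T}n_\omega+n_{\omega'}).$$
Comparing this identity and (2) with (3) shows that, with $W$ in place of $\hat W$, we have $P_w=n_\omega+o_p(1)$. Here $\omega$ arises from $w$ by replacing $2$ by $YY^T$ and $1$ by $WW$ or $W$, with a sign change for each $1$ if $f(x)=-x$. The three limits follow for $(W,u_0)$.

Finally, $u_0^Tq(W,S)V\to0$ for every polynomial $q$. By induction on the degree, $q(\Pi W\Pi,S)V=q(W,S)V+o_p(1)$. Since $\Pi W\Pi-W$ has bounded rank, all three limits hold for $(\hat W,u_1)$ as well. ∎

It follows that $q(\hat W,S)$ also has limiting eigenvalue distribution $\rho_q$. If $(\lambda_i,x_i)$ are its eigenpairs, the *overlap measure* $\sum_i\|V^Tx_i\|^2\delta_{\lambda_i}$ converges weakly in probability to a compactly supported measure $\nu_q$ of mass $K-1$. If $\phi$ is a real polynomial and $\phi(q)=\sum_wc_wP_w$, then
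$$\int\phi\,d\rho_q=c_\emptyset,\qquad\int\phi\,d\nu_q=\sum_wc_w\,\mathrm{tr}\,G_w. \tag{5}$$

### S2. Proof of Theorem 1

Let $T=a_1T_1+a_2T_2$, where $a_j\ge0$ and $a_1+a_2=1$. Write $\rho$ and $\nu$ for its two limiting measures. Define
$$t_j(g)=\frac{a_jg}{1-\beta_ja_jg},\qquad z(g)=\frac1g+\sum_ja_jt_j(g),\qquad G(g)=\sum_jt_j(g)G_j.$$
Let $g_*$ be the first positive $g$ at which $t_1^2+t_2^2=1$, and put $z_*=z(g_*)$. Since $z'(g)=(t_1^2+t_2^2-1)/g^2$, the function $z$ decreases from $\infty$ to $z_*$ on $(0,g_*]$, and $z'(g_*)=0$. Also $z_*\ge1/g_*\ge\max_ja_j\ge1/2$.

**Lemma 4.** (Outlier criterion) *The right endpoint of $\rho$ is $z_*$. If $\lambda_1\{G(g_*)\}>1$, then $\nu(z_*,\infty)>0$. Otherwise $\nu[z_*,\infty)=0$.*

*Proof.* Consider the formal power series $\mathcal R=\sum_wt_{w_1}\cdots t_{w_m}P_w$ in $g$. We have $a_jg=t_j/(1+\beta_jt_j)$, so (3) shows that $a_jg(T_j-t_jI)\mathcal R$ is the part of $\mathcal R$ whose words begin with $j$. Summing over $j$ gives $g\{z(g)I-T\}\mathcal R=I$. By (5), for small $g>0$,
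$$\int\frac{\rho(dx)}{z(g)-x}=g,\qquad\int\frac{\nu(dx)}{z(g)-x}=g\,\mathrm{tr}\{I-G(g)\}^{-1}. \tag{6}$$

The Stieltjes transform of a positive measure is analytic to the right of its support. By the inversion formula, it cannot be continued analytically through the right endpoint. The inverse of $z(g)$ is analytic on $(z_*,\infty)$ and has unbounded derivative at $z_*$, which proves the first assertion.

If $\lambda_1\{G(g_*)\}>1$, the second expression in (6) diverges at the first $g<g_*$ with $\lambda_1\{G(g)\}=1$. Hence $\nu$ has mass above $z_*$.

Suppose instead that $G(g_*)\preceq I$. The matrix $G(g)/g$ is nondecreasing in $g$, because $G_j\succeq0$ whenever $\beta_j>0$. Therefore $G(g)\preceq(g/g_*)I$. The transform of $\nu$ then continues analytically to $(z_*,\infty)$, so $\nu$ has no mass there. The transform is $O\{(g_*-g)^{-1}\}$, whereas $z(g)-z_*=O\{(g_*-g)^2\}$. This excludes an atom at $z_*$. ∎

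Up to a positive multiple and a shift, $H_f(\alpha)$ equals $H=T+\gamma u_1u_1^T$, where
$$a_2/a_1=\alpha(NR)^{1/2}|f(h)|,\qquad\gamma=a_1f\{h\lambda_1(L)\}.$$
By passing to subsequences, we may assume that the limits in Lemma 3, and those in Lemma 2 for rational coefficients, hold almost surely. They extend to all $(a_1,a_2)$ by continuity. Fix such an outcome and any sequence of tuning parameters, which may depend on the outcome. Pass to a further subsequence along which $(a_1,a_2)$ converges, and use Lemma 4 at the limit. Three facts hold, whatever the size of $\gamma$.

First, the eigenvalue distribution of $H$ tends to $\rho$, by interlacing. Thus $\lambda_k(H)\ge z_*-o(1)$ for each fixed $k$.

Second, the overlap measure of $H$ tends to $\nu$. For nonreal $z$, put $\mathcal G=(zI-T)^{-1}$. Then
$$(zI-H)^{-1}=\mathcal G+\frac{\gamma}{1-\gamma u_1^T\mathcal Gu_1}\,\mathcal Gu_1u_1^T\mathcal G.$$
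The fraction has modulus at most $|\mathrm{Im}(u_1^T\mathcal Gu_1)|^{-1}=O(1)$. Lemma 3 and polynomial approximation give $u_1^T\mathcal GV\to0$. So the overlap measures of $H$ and $T$ have the same limiting Stieltjes transform.

Third, let $x$ be a unit vector orthogonal to $u_1$ and to the columns of $V$. Then $\hat Wx=\Pi W_0x+o(1)$ and $Y^Tx=Y_0^Tx$. For each of the three choices of $f$, Lemma 2 gives
$$x^THx=x^TTx\le z_*+o(1), \tag{7}$$
uniformly in $x$. Hence $\lambda_{K+1}(H)\to z_*$.

If $r_f\le1$, then $G(g_*)\preceq I$ for every $(a_1,a_2)$. The first two facts give $\limsup\mathrm{ov}_k(H)\le\nu[z_*-\epsilon,\infty)$ for all $\epsilon>0$. By Lemma 4, this tends to zero with $\epsilon$. The sequence of tuning parameters was arbitrary, so the method fails.

If $r_f>1$, choose $\theta\in(0,\pi/2)$ with $\lambda_1(G_1\cos\theta+G_2\sin\theta)>1$. Choose $\alpha$ so that
$$\frac{a_2}{a_1}\to\frac{(1+\beta_1\cos\theta)\tan\theta}{1+\beta\sin\theta}.$$
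Then $(t_1,t_2)=(\cos\theta,\sin\theta)$ at $g_*$, so $\nu(z_*+\epsilon,\infty)>0$ for some $\epsilon>0$. By (7), at most $K$ eigenvalues lie in this interval. The method therefore succeeds.

It remains to treat $\hat\alpha$, for which $\gamma\ge0$. Since $\rho$ has mean zero, the denominator of $\Psi$, computed from $H$, lies between $1/2-o(1)$ and a constant. For the value of $\alpha$ just chosen, $\lambda_1(H)\to\infty$, while $H$ also has a bounded eigenvalue above $z_*+\epsilon$. Thus $\sup_\alpha\Psi(\alpha)$ is bounded away from zero.

Consequently, at $\hat\alpha$ we have $\lambda_2(H)\ge z_*+\epsilon'$ for a fixed $\epsilon'>0$. The span of the two leading eigenvectors contains a unit vector $x\perp u_1$, and $x^TTx\ge z_*+\epsilon'$. Projecting $x$ onto the subspace in (7) moves it by at most $\|V^Tx\|+o(1)$. Hence $\epsilon'\le2\|T\|\|V^Tx\|+o(1)$, and the overlap is bounded away from zero. ∎

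### S3. Proof of Theorem 2

Take $(T_1,T_2)=(\hat W,S)$. Expanding the power of $\mathcal F$ gives
$$\sum_{|w|=m}(\mathrm{tr}\,G_w)^2=\mathrm{tr}\,\mathcal F^m. \tag{8}$$
These traces are nonnegative for all odd $m$, so $\|\mathcal F\|=\kappa$.

Take a Hilbert space with orthonormal basis $(\mathsf e_w)$ indexed by words. Define isometries by $\ell_j\mathsf e_w=\mathsf e_{jw}$, and self-adjoint operators $\mathsf T_j=\ell_j+(1+\beta_j\ell_j)\ell_j^*$. By (3), $P_w(\mathsf T)\mathsf e_\emptyset=\mathsf e_w$. Thus $\rho_q$ is the spectral measure of $q(\mathsf T)$ at $\mathsf e_\emptyset$. In the notation of (5), $\int\phi^2d\rho_q=\sum_wc_w^2$.

*Part (b).* If $\kappa<1$, then (5), (8) and the Cauchy–Schwarz inequality give
$$\Big(\int\phi\,d\nu_q\Big)^2\le\mathrm{tr}(I-\mathcal F)^{-1}\int\phi^2\,d\rho_q .$$
This extends to continuous $\phi$, so $\nu_q$ is absolutely continuous with respect to $\rho_q$. In particular $\nu_q(e_q,\infty)=0$. If $\rho_q$ has no atom at $e_q$, then $\nu_q[e_q,\infty)=0$, and the last assertion follows because $\lambda_k\ge e_q-o_p(1)$.

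*Part (a).* We use the argument behind the inequality of Haagerup (1979). Put $d_w=\ell_{w_1}^*\cdots\ell_{w_m}^*$, and evaluate all polynomials at $\mathsf T$. Then
$$P_{jw}=\ell_jP_w+(1+\beta_j\ell_j)d_{jw}.$$
To see this by induction, note that the formula for $P_w$ gives $\ell_j^*P_w=d_{jw}+1(w=jw')(P_{w'}+\beta_jd_w)$. When $w=jw'$, it also gives $(1+\beta_j\ell_j)(P_{w'}+\beta_jd_w)=P_{w'}+\beta_jP_w$. Substituting both in (3) proves the formula for $P_{jw}$. Iterating,
$$P_w=\sum_{i=0}^m\ell_{w_1}\cdots\ell_{w_i}\ell^*_{w_{i+1}}\cdots\ell^*_{w_m}+\sum_{i=1}^m\beta_{w_i}\,\ell_{w_1}\cdots\ell_{w_i}\ell^*_{w_i}\cdots\ell^*_{w_m}.$$

Fix one of these $2m+1$ terms and sum it over $|w|=m$ with coefficients $c_w$. The result has the form $\sum C_{vv'}\ell_v\ell_{v'}^*$, where $v$ and $v'$ run over words of fixed lengths and $\ell_v=\ell_{v_1}\ell_{v_2}\cdots$. Words of equal length give isometries with orthogonal ranges, so the norm is at most the Frobenius norm of $C$. Hence
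$$\Big\|\sum_{|w|=m}c_wP_w(\mathsf T)\Big\|\le(m+1+\beta m)\Big(\sum_wc_w^2\Big)^{1/2}.$$

Now let $q=\sum_{|w|=m}(\mathrm{tr}\,G_w)P_w$ with $m$ even. By (3), $P_w$ is a product of univariate polynomials, one for each maximal run of equal symbols. Transposition therefore reverses $w$, and $q$ is symmetric. We have
$$\int x\,d\nu_q=\mathrm{tr}\,\mathcal F^m\ge\kappa^m,\qquad e_q\le(m+1+\beta m)(\mathrm{tr}\,\mathcal F^m)^{1/2}.$$
If $\kappa>1$ and $m$ is large, the integral exceeds $(K-1)e_q$, so $\nu_q$ has mass above $e_q$.

Finally, $q(\hat W,S)$ is within $o_p(1)$ of a bounded-rank perturbation of $q(W_0,S_0)$. By Lemma 2, only boundedly many of its eigenvalues exceed $e_q+\delta$. ∎

### S4. Proof of Theorem 3

We follow the low-degree method of Hopkins & Steurer (2017) and Kunisky et al. (2022). Under $E_0$, products of distinct standardized entries form an orthonormal basis. Given the latent variables, the standardized entries have means
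$$\mu_{ij}=N^{-1/2}y_{(i)}^T\Lambda y_{(j)}\quad(i<j),\qquad\mu_{ir}=(NR)^{-1/4}y_{(i)}^T\Gamma^{1/2}\xi_r.$$
Append the coordinates $(2N)^{-1/2}y_{(i)}^T\Lambda y_{(i)}$ to the vector $\mu$, and let primes denote an independent copy. Since $E\langle\mu,\mu'\rangle^k=\sum_{e_1,\dots,e_k}\{E(\mu_{e_1}\cdots\mu_{e_k})\}^2$,
$$\sup_\phi\frac{\{E_1(\phi)\}^2}{E_0(\phi^2)}\le\sum_{k\le d}\frac{E\langle\mu,\mu'\rangle^k}{k!}. \tag{9}$$
We have $\langle\mu,\mu'\rangle=\zeta^T\mathcal Q\zeta/2$, where
$$\zeta=\begin{pmatrix}N^{-1/2}\sum_iy_{(i)}\otimes y'_{(i)}\\R^{-1/2}\sum_r\xi_r\otimes\xi_r'\end{pmatrix},\qquad\mathcal Q=\begin{pmatrix}\Lambda\otimes\Lambda&\Gamma^{1/2}\otimes\Gamma^{1/2}\\\Gamma^{1/2}\otimes\Gamma^{1/2}&0\end{pmatrix}.$$
Comparing traces of even powers with (8) gives $\|\pm\Lambda\otimes\Lambda+\Gamma\otimes\Gamma\|\le\kappa<1$. Schur complements then show that $\|\mathcal Q\|<1$.

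Fix $b\in(\|\mathcal Q\|,1)$. The vector $\zeta$ has fixed dimension and identity covariance, and it is a sum of independent centred vectors of norm $O(N^{-1/2})$. Apply Bernstein's inequality to a fine net of directions. This gives constants $\epsilon,C>0$ such that $\mathrm{pr}(\|\zeta\|>t)\le Ce^{-bt^2/2}$ for $t\le\epsilon N^{1/2}$.

On the event $\|\zeta\|\le\epsilon N^{1/2}$, bound the truncated exponential series in (9) by $\exp(\|\mathcal Q\|\|\zeta\|^2/2)$. This event contributes $O(1)$. Since $\|\zeta\|^2=O(N)$ always, its complement contributes at most $\exp\{O(d\log N)-b\epsilon^2N/2\}=o(1)$. ∎

### S5. Proof of Theorem 4

By Theorem 1, it suffices to bound $\kappa$ under the relevant conditions $r_f\le1$, and to exhibit matrices that satisfy those conditions.

#### S5.1. The constant 5/4

Suppose that $\Lambda^2\cos\theta+\Gamma\sin\theta\preceq I$ for $0\le\theta\le\pi/2$. Taking $\theta=0$ and $\theta=\pi/3$ gives $\|\Lambda\|\le1$ and $\Gamma\preceq(2I-\Lambda^2)/\sqrt3$. Since $\Gamma\succeq0$,
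$$\mathcal F\preceq\Lambda\otimes\Lambda+\Gamma\otimes(2I-\Lambda^2)/\sqrt3.$$
The second tensor factors now commute. Diagonalizing them shows that, for some $t\in[-1,1]$ and some unit vector $v$,
$$\kappa\le t\,v^T\Lambda v+(2-t^2)\,v^T\Gamma v/\sqrt3.$$
Put $x=v^T\Lambda^2v$. Then $|v^T\Lambda v|\le x^{1/2}$, and the hypothesis gives $x^2+(v^T\Gamma v)^2\le1$. With $b=\{(1-x^2)/3\}^{1/2}$, it remains to prove that
$$t\,x^{1/2}+(2-t^2)b\le5/4\qquad(0\le t,x\le1). \tag{10}$$

If $x\le0.7$, maximizing over all real $t$ bounds the left side by
$$\frac x{4b}+2b=\frac{8+3x-8x^2}{4\{3(1-x^2)\}^{1/2}}.$$
This is at most $5/4$, because
$$75(1-x^2)-(8+3x-8x^2)^2=(2x-1)^2(11-4x-16x^2)$$
and the last factor is at least $0.36$ on $[0,0.7]$.

If $x>0.7$, then $3x>4(1-x^2)$, so the left side of (10) increases in $t$ on $[0,1]$. Using $x^{1/2}\le5/12+3x/5$ and then the Cauchy–Schwarz inequality, it is at most
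$$x^{1/2}+b\le\frac5{12}+\Big(\frac9{25}+\frac13\Big)^{1/2}<\frac5{12}+\frac56=\frac54,$$
since $52/75<25/36$. This proves (10).

For sharpness, take $K=2$, $\Lambda=2^{-1/2}$ and $\Gamma=\sqrt3/2$. Then $r_f^2=\Lambda^4+\Gamma^2=1$ and $\kappa=\Lambda^2+\Gamma^2=5/4$.

#### S5.2. The constant $c_*$

Since $\Gamma\succeq0$, both unsquared methods fail exactly when
$$\Lambda\cos\theta+\Gamma\sin\theta\preceq I\quad\text{for all real }\theta. \tag{11}$$
We show that one pair of operators is extremal for (11). The construction is related to the factorization of numerical contractions by Ando (1973).

Let $\varphi$ be uniform on $(0,\pi)$. On the square-integrable functions of $\varphi$, let $\mathsf C$ be multiplication by $\cos\varphi$ and let $\mathsf P$ be projection onto the constants. The operator
$$\mathsf F=\mathsf C\otimes\mathsf C+\mathsf P\otimes\mathsf P$$
is a rank-one perturbation of multiplication by $\cos\varphi\cos\varphi'$, where $\varphi'$ is an independent copy of $\varphi$. Hence $c>1$ lies in its spectrum exactly when $E\{(c-\cos\varphi\cos\varphi')^{-1}\}=1$. Integrating over $\varphi'$ gives (1). The top of the spectrum of $\mathsf F$ is therefore $c_*$.

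*Upper bound.* Assume (11). We may take $\Gamma$ to be positive definite, by passing to $\{(1-\epsilon)\Lambda,(1-\epsilon)\Gamma+\epsilon I\}$ and letting $\epsilon\to0$. By (11), the matrix polynomial
$$(I+\Gamma)/2+x\Lambda+x^2(I-\Gamma)/2$$
is positive semidefinite for all real $x$. The matrix Fejér–Riesz theorem (Rosenblum & Rovnyak, 1985) states that such a polynomial equals $(C_0+xC_1)^*(C_0+xC_1)$ for some square complex matrices $C_0$ and $C_1$. Thus
$$C_0^*C_0+C_1^*C_1=I,\qquad C_0^*C_0-C_1^*C_1=\Gamma,\qquad C_0^*C_1+C_1^*C_0=\Lambda.$$
The matrix $C_0$ is invertible, and $\Omega=C_1C_0^{-1}$ has norm less than one.

For $j\ge0$, put $F_j=(I-\Omega^*\Omega)^{1/2}\Omega^jC_0$. Telescoping sums give
$$F_0^*F_0=\Gamma,\qquad\sum_{j\ge1}F_j^*F_j=C_1^*C_1,\qquad\sum_{j\ge0}F_j^*F_{j+1}=C_0^*C_1.$$
Therefore $F(\varphi)=F_0+2\sum_{j\ge1}F_j\cos j\varphi$ satisfies
$$E(F^*F)=I,\qquad E(F^*F\cos\varphi)=\Lambda,\qquad(EF)^*(EF)=\Gamma.$$
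The map $v\mapsto F(\cdot)v$ is thus an isometry that compresses $(\mathsf C\otimes I,\mathsf P\otimes I)$ to $(\Lambda,\Gamma)$. Its tensor square compresses $\mathsf F\otimes I$ to $\mathcal F$. Hence $\kappa\le c_*$.

*Sharpness.* For $0<\theta<\pi$, we have $E\{(1-\cos\theta\cos\varphi)^{-1}\}=1/\sin\theta$. The Cauchy–Schwarz inequality then gives
$$\sin\theta\,|E\psi|^2\le E\{(1-\cos\theta\cos\varphi)|\psi|^2\}$$
for every square-integrable $\psi$. So $(\mathsf C,\mathsf P)$ satisfies (11), the case $\sin\theta\le0$ being immediate.

Let $(\Lambda,\Gamma)$ be the compression of this pair to the span of $\cos j\varphi$ for $0\le j\le K-2$. Explicitly, $\Gamma=\mathrm{diag}(1,0,\dots,0)$, and $\Lambda$ is tridiagonal with zero diagonal and off-diagonal entries $2^{-1/2},1/2,\dots,1/2$. These matrices satisfy (11). The cosines form a basis, so $\kappa\to c_*$ as $K\to\infty$.

#### S5.3. Assortative graphs

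Suppose that $\Lambda\succeq0$ and that $\Lambda\cos\theta+\Gamma\sin\theta\preceq I$ for $0\le\theta\le\pi/2$. With $a=(5/8)^{1/2}$ and $b=(3/8)^{1/2}$, direct expansion gives
$$1-\tfrac78(x^2+y^2)=(1-ax-by)(1-ax+by)+a\sum_\pm(x\pm y)\Big(1-\frac{3x\pm y}{\sqrt{10}}\Big).$$
Substitute $x=(\Lambda+\Gamma)/\sqrt2$ and $y=(\Lambda-\Gamma)/\sqrt2$, and replace each product of two affine factors by their symmetrized tensor product. The identity remains valid by polarization, and its left side becomes $I-7\mathcal F/8$.

Each factor on the right is $\sqrt2\Lambda$, $\sqrt2\Gamma$, or $I-\Lambda\cos\theta-\Gamma\sin\theta$ for some $\theta\in[0,\pi/2]$. All of these are positive semidefinite, so $\kappa\le8/7$.

For the example, take unit vectors $v_1,v_2\in\mathbb R^2$ with $(v_1^Tv_2)^2=1/5$. Put $s=\sqrt{15}/4$, $\Lambda=sv_1v_1^T$ and $\Gamma=sv_2v_2^T$. Then $\kappa=s^2(1+1/5)=9/8$. With $t=\cos\theta+\sin\theta$, the matrix $I-\Lambda\cos\theta-\Gamma\sin\theta$ has trace $2-st>0$ and determinant
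$$\frac58-st+\frac38t^2=\frac38\{t-(5/3)^{1/2}\}^2\ge0.$$
Hence $r_x\le1$.

Finally, in the examples of §S5.2 and §S5.3, replace $(\Lambda,\Gamma)$ by $(\Lambda+\epsilon I,\Gamma)/(1+\epsilon)$ with $\epsilon>0$ small. This preserves failure and changes $\kappa$ arbitrarily little. It makes $\Lambda$ invertible, and positive definite in the last example. ∎
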